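# Rigidity and Sharp Stability of Generalized-Hukuhara Differentiable Interval-valued Functions, with an Application in Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which interval-valued functions of $n\ge2$ variables are $gH$-differentiable in the sense of Ghosh, Debnath, Chauhan and Castillo. On a box, they are exactly the sums of a differentiable real-valued function and a $gH$-differentiable function of a single coordinate. The characterization is derived from a sharp stability estimate. Suppose that a continuous interval-valued function on a box with sides $a_1,\dots,a_n$ has, at each point, at most one partial $gH$-derivative of radius larger than $\varepsilon$. It is shown that its distance from the $gH$-differentiable functions is at most $\frac{\varepsilon}{2}(\sum_j a_j+\max_j a_j)$, and that this constant is the best possible for every box. Exceptional sets are studied next. For $\alpha$-Hölder functions, $0\le\alpha\le1$, the critical Hausdorff dimension is $n-2+\alpha$. Below it the width still depends on one coordinate, and at it every continuous interval-valued function can be approximated. As an application, the least squares error of a linear model with interval data is shown to be $gH$-differentiable only for degenerate data.

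**Keywords:** Interval-valued functions, $gH$-differentiability, $gH$-gradient, Rigidity, Stability, Hausdorff dimension, Least squares problems.

**AMS Mathematics Subject Classification:** 26E25 · 26B05 · 90C30

## 1. Introduction

Optimization models with imprecise data are often written with interval-valued functions (IVFs). Gradient methods for the resulting interval optimization problems (IOPs) are analyzed under a differentiability hypothesis, so their scope depends on how many IVFs satisfy it. In this paper, we identify these IVFs for a definition in current use, and we measure how far other IVFs are from them.

### 1.1. Literature Survey

The calculus of IVFs of one variable rests on the difference introduced by Markov [11], later called the generalized Hukuhara ($gH$) difference [16]. Qiu [14] characterized the existence of the $gH$-derivative in terms of the endpoint functions. Suhail et al. [17] did the same for partial $gH$-derivatives.

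For several variables, there are competing notions of total differentiability; see [13, 15]. Ghosh, Debnath, Chauhan and Castillo [6] asked that the increment be approximated by a *linear IVF*, and built their gradient methods on this definition. It is used, with a stronger form of the remainder, in the study of $gH$-subgradients [4] and in a recent Newton method for multiobjective IOPs [18]. Example 3.2 of [6] shows that a linear IVF can fail to be $gH$-differentiable at a point. We know of no description of the IVFs that satisfy the definition throughout a domain.

The closest earlier result belongs to real analysis. Bruckner, Petruska, Preiss and Thomson [1] proved that a separately continuous function on the plane depends on one variable if, at each point, one of its partial derivatives exists and vanishes. A generalization is given in [9]. Goldman and Merlet [7] bounded the distance to such functions, up to a multiplicative constant, in terms of a nonlocal energy that controls the mixed second derivative as a measure. They studied the structure of this measure in [8]. In the opposite direction, it is classical that a constraint of this kind has many Lipschitz solutions when it is imposed only almost everywhere [3].

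### 1.2. Motivation and Contribution of the Paper

The question addressed here is the following: *which IVFs are $gH$-differentiable in the sense of [6], and which are nearly so?* Throughout, $gH$-differentiability refers to that definition; no claim is made about the notions in [13, 15]. The answer has three parts.

(i) On a box, the width of a $gH$-differentiable IVF depends on one coordinate. This leads to a complete characterization, also on convex domains (Theorem 4.1 and Corollary 4.1).

(ii) The characterization is stable, and the best constant is found for every box in every dimension (Theorem 4.2).

(iii) For $\alpha$-Hölder IVFs, the critical dimension of an exceptional set is exactly $n-2+\alpha$ (Theorem 5.1).

Part (i) is not a pointwise fact, because an IVF can be $gH$-differentiable at a point where all its partial $gH$-derivatives are nondegenerate. Parts (ii) and (iii) are, to our knowledge, new also as statements about real-valued functions. They give sharp quantitative forms of the theorem of [1] for continuous functions. In contrast to [7], the hypothesis gives no control of second derivatives.

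### 1.3. Delineation

Section 2 fixes the terminology. Section 3 proves an oscillation inequality for real-valued functions, from which Section 4 derives the characterization and its stability. Exceptional sets are treated in Section 5 and applications in Section 6. Section 7 lists some open questions. The proofs of the technical lemmas are in the appendices.

## 2. Preliminaries and Terminologies

Throughout, $n\ge2$, $\mathcal X\subseteq\mathbb R^n$ is open, and $e_1,\dots,e_n$ is the standard basis. A *box* is a product of intervals, and $\operatorname{Box}(x,y)$ is the smallest box containing $x$ and $y$. The letter $\mathcal B$ denotes a compact box with side lengths $a_1,\dots,a_n>0$, and
$$\Lambda(\mathcal B)=\sum_{j=1}^n a_j+\max_j a_j .$$
For $j\ne k$, a *$(j,k)$-plane* is a translate of the span of $e_j$ and $e_k$. The outer Lebesgue measure of $G\subseteq\mathbb R$ is $|G|$, and $t^\pm=\max\{\pm t,0\}$.

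### 2.1. Arithmetic of Intervals

We write a compact interval as $\langle m;\rho\rangle=[m-\rho,m+\rho]$, with *radius* $\rho\ge0$. The usual operations and the norm are
$$\langle m;\rho\rangle\oplus\langle m';\rho'\rangle=\langle m+m';\rho+\rho'\rangle,\qquad t\odot\langle m;\rho\rangle=\langle tm;|t|\rho\rangle,$$
$$\langle m;\rho\rangle\ominus_{gH}\langle m';\rho'\rangle=\langle m-m';|\rho-\rho'|\rangle,\qquad \|\langle m;\rho\rangle\|_{I(\mathbb R)}=|m|+\rho .$$
The product $\mathbf A\odot\mathbf B$ is $\{ab:a\in\mathbf A,\ b\in\mathbf B\}$. We write $\mathbf A\preceq\mathbf B$ if each endpoint of $\mathbf A$ is at most the corresponding endpoint of $\mathbf B$, and $\mathbf A\prec\mathbf B$ if also $\mathbf A\ne\mathbf B$.

### 2.2. Differential Calculus of Interval-valued Functions

An IVF is written as $\mathbf F=\langle c;r\rangle$. It is called continuous, Hölder or smooth when $c$ and $r$ are so, and strongly convex when $c-r$ and $c+r$ are so.

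**Definition 2.1** (*$gH$-differentiability* [6]). A *linear IVF* is a map
$$\mathbf L(d)=\bigoplus_{j=1}^n d_j\odot\langle p_j;q_j\rangle .$$
An IVF $\mathbf F$ is *$gH$-differentiable* at $x$ if, for some linear IVF $\mathbf L$,
$$R_{\mathbf L}(d):=\big\|\big(\mathbf F(x+d)\ominus_{gH}\mathbf F(x)\big)\ominus_{gH}\mathbf L(d)\big\|_{I(\mathbb R)}=o(\|d\|).$$

By Section 2.1,
$$R_{\mathbf L}(d)=\big|c(x+d)-c(x)-p^Td\big|+\Big|\,|r(x+d)-r(x)|-\sum_jq_j|d_j|\,\Big|. \tag{1}$$
In particular, $gH$-differentiability implies that $c$ is Fréchet differentiable and $r$ is continuous.

**Definition 2.2** (*Defect and slopes*). The *defect* of $\mathbf F$ at $x$ is
$$\delta_{\mathbf F}(x)=\inf_{\mathbf L}\ \limsup_{d\to0}\frac{R_{\mathbf L}(d)}{\|d\|_1}.$$
The *slopes* of a real-valued function $u$ at $x$ are
$$\ell_ju(x)=\limsup_{t\to0}\frac{|u(x+te_j)-u(x)|}{|t|}\in[0,\infty],\qquad j=1,\dots,n.$$
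The second largest of them, counted with multiplicity, is denoted by $\sigma_u(x)$.

The defect vanishes where $\mathbf F$ is $gH$-differentiable. The partial $gH$-derivative
$$D_j\mathbf F(x)=\lim_{t\to0}\tfrac1t\odot\big(\mathbf F(x+te_j)\ominus_{gH}\mathbf F(x)\big),$$
when it exists, equals $\langle\partial_jc(x);\ell_jr(x)\rangle$. Thus $\sigma_r$ is the second largest radius among the components of the $gH$-gradient $\nabla\mathbf F=(D_1\mathbf F,\dots,D_n\mathbf F)^T$.

**Lemma 2.1.** *Let $\mathbf F=\langle c;r\rangle$ be continuous on $\mathcal X$ and let $\Pi$ be a $(j,k)$-plane. Then $\min\{\ell_jr,\ell_kr\}\le2\delta_{\mathbf F}$ at all but countably many points of $\Pi\cap\mathcal X$.*

*Proof.* See Appendix A. ∎

### 2.3. Two Elementary Tools

For an open set $G\subset\mathbb R$ of finite measure and a continuous function $u$, put
$$u_G(x)=\int_0^{u(x)}1_{\mathbb R\setminus G}(t)\,dt .$$
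Then $u_G$ is constant near each point of $u^{-1}(G)$, and
$$|u_G(x)-u_G(y)|\le|u(x)-u(y)|\le|u_G(x)-u_G(y)|+|G|. \tag{2}$$

We also use the *crossing property*, a standard consequence of the Jordan curve theorem. If $A,B,A',B'$ lie in this cyclic order on the boundary of a rectangle, with coincidences allowed, then every path in the rectangle from $A$ to $A'$ meets every path in it from $B$ to $B'$.

## 3. Oscillation of Axial Functions

This section studies real-valued functions that are steep in at most one coordinate direction at each point. The direction may change from point to point.

**Definition 3.1** (*Axial function*). Let $\varepsilon\ge0$. A continuous $u:\mathcal X\to\mathbb R$ is *$\varepsilon$-axial* if the following holds whenever $\mathcal X$ contains the closed $\ell^1$-ball with center $x$ and radius $h$. For all $j\ne k$ and all signs $\kappa,\kappa'\in\{-1,1\}$, there is an $s\in[0,h]$ such that
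$$\big|u\big(x+\kappa se_j+\kappa'(h-s)e_k\big)-u(x)\big|\le\varepsilon h .$$

The next two lemmas use familiar devices: an extremal point argument of Caristi type [2] and Euler polygons.

**Lemma 3.1.** *Let $u$ be continuous on $\mathcal X$. Call a $(j,k)$-plane $\Pi$ good if $u$ maps the set*
$$\{x\in\Pi\cap\mathcal X:\min\{\ell_ju(x),\ell_ku(x)\}>\varepsilon\}$$
*onto a null set. If, for all $j\neq k$, the union of the good $(j,k)$-planes is dense in $\mathbb R^n$, then $u$ is $\varepsilon$-axial.*

*Proof.* See Appendix B. ∎

**Lemma 3.2.** *Let $u$ be $\varepsilon$-axial on $\mathcal X$ and $\operatorname{Box}(x,y)\subset\mathcal X$. There is a path in $\operatorname{Box}(x,y)$, starting at $x$, such that*

(i) *each coordinate moves monotonically toward that of $y$;*

(ii) *the end point differs from $y$ in at most one coordinate;*

(iii) *$|u(q)-u(x)|\le\varepsilon\|q-x\|_1$ for every point $q$ of the path.*

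*Proof.* See Appendix C. ∎

We call this a *slow path from $x$ toward $y$*. In Lemmas 3.3–3.5, $u$ is $\varepsilon$-axial on a neighborhood of $\mathcal B$. For $x,y,z\in\mathcal B$, define
$$\Delta(x,y)=|u(x)-u(y)|-\varepsilon\|x-y\|_1,$$
$$\Delta_j(z)=\max\{\Delta(p,p'):p,p'\in\mathcal B\cap(z+\mathbb Re_j)\}\ge0 .$$
The $\ell^1$-distance is additive along monotone paths. Hence, for every point $q$ of a slow path starting at $x$,
$$q\in\operatorname{Box}(x,y)\ \Longrightarrow\ \Delta(x,y)\le\Delta(q,y). \tag{3}$$

**Lemma 3.3.** *If $x\ne x'$ are in $\mathcal B$ and $z\in\operatorname{Box}(x,x')$, then*
$$\Delta(x,x')\le\max\{\Delta_j(z):x_j\ne x'_j\}.$$

*Proof.* Slow paths from $x$ and from $x'$ toward $z$ end at points $p=z+se_j$ and $p'=z+te_k$. We may take $j$ and $k$ among the indices at which $x$ and $x'$ differ. Two applications of (3) give $\Delta(x,x')\le\Delta(p,p')$. This settles the claim if $j=k$ or $st=0$.

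Otherwise, $\operatorname{Box}(p,p')$ is a rectangle with corners $z,p,w,p'$, where $w=p+p'-z$. Take a slow path from $p$ toward $p'$, ending at $q$, and a slow path from $p'$ toward $p$, ending at $q'$.

- **Case 1.** If $q$ lies on the side $[z,p']$, then $\Delta(p,p')\le\Delta(q,p')\le\Delta_k(z)$.
- **Case 2.** If $q'$ lies on the side $[z,p]$, then likewise $\Delta(p,p')\le\Delta_j(z)$.
- **Case 3.** Otherwise $q\in[w,p']$ and $q'\in[w,p]$. By the crossing property, the paths meet at a point $y$. Then $\Delta(p,p')\le\Delta(y,p')\le0$. ∎

**Lemma 3.4.** (i) *Let $p,p'\in\mathcal B$ differ only in coordinate $j$, with $p_j<p_j'$. Let $k\ne j$, $h\ne0$, $p+he_k\in\mathcal B$ and $\Delta(p,p')>2\varepsilon|h|$. Let $\gamma$ be a slow path from $p$ toward $p'+he_k$, and $\gamma'$ a slow path from $p'$ toward $p+he_k$. Then both paths end on the line $p+he_k+\mathbb Re_j$, and every point of $\gamma$ has a smaller $j$-th coordinate than every point of $\gamma'$.*

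(ii) *For all $y,z\in\mathcal B$, we have $\Delta_j(y)\le\Delta_j(z)+2\varepsilon\|y-z\|_1$.*

*Proof.* (i) A common point of the paths would give $|u(p)-u(p')|\le\varepsilon(p_j'-p_j+2|h|)$, so the paths are disjoint. Draw the rectangle $\operatorname{Box}(p,p'+he_k)$ with $p$ as lower left and $p'$ as lower right corner. The end $q$ of $\gamma$ is on the top or the right side. The end $q'$ of $\gamma'$ is on the top or the left side.

If $q_j\ge q_j'$, then $p,p',q,q'$ are in cyclic order, which contradicts disjointness. Therefore $q_j<q_j'$, and both ends are on the top side. Monotonicity gives the separation of the paths.

(ii) In the situation of (i), Lemma 3.2(iii) yields
$$\Delta(p,p')\le\Delta(q,q')+2\varepsilon|h|\le\Delta_j(p+he_k)+2\varepsilon|h| .$$
The outer inequality is trivial if $\Delta(p,p')\le2\varepsilon|h|$. Thus (ii) holds when $y$ and $z$ differ only in a coordinate $k\ne j$. Since $\Delta_j$ does not depend on coordinate $j$, the general case follows by changing one coordinate at a time. ∎

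The following lemma is the main step.

**Lemma 3.5.** *If $z$ is the center of $\mathcal B$ and $j\ne k$, then*
$$\min\{\Delta_j(z),\Delta_k(z)\}\le\varepsilon\max\{a_j,a_k\}.$$

*Proof.* Write $(s,t)$ for $z+se_j+te_k$, and work in the rectangle $|s|\le a_j/2$, $|t|\le a_k/2$. Put
$$m=\tfrac12\max\{a_j,a_k\},\qquad v(s,t)=u(s,t)-\varepsilon(s+t).$$
Suppose that the claim is false. After reflecting the axes if necessary, there are points $P=(0,p)$, $P'=(0,p')$, $Q=(q,0)$ and $Q'=(q',0)$, with $p<p'$ and $q<q'$, such that
$$v(P')-v(P)>2\varepsilon m,\qquad v(Q')-v(Q)>2\varepsilon m . \tag{4}$$

Apply Lemma 3.4(i) to $P,P'$ with $h=\pm a_j/2$. Joining the two slow paths from each point, we obtain paths $\Gamma_P$ and $\Gamma_{P'}$ from the left side of the rectangle to the right side. Each has a left half and a right half. In the same way, $Q$ and $Q'$ give paths $\Gamma_Q$ and $\Gamma_{Q'}$ from the bottom to the top, each with a lower and an upper half.

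On $\Gamma_P$ we have $t\ge p$, and so $u\le u(P)+\varepsilon(|s|+t-p)$. This and the three analogous estimates read
$$v\le v(P)+2\varepsilon s^-\ \text{ on }\Gamma_P,\qquad v\ge v(P')-2\varepsilon s^+\ \text{ on }\Gamma_{P'},$$
$$v\le v(Q)+2\varepsilon t^-\ \text{ on }\Gamma_Q,\qquad v\ge v(Q')-2\varepsilon t^+\ \text{ on }\Gamma_{Q'}.$$
By the crossing property, there exist $B\in\Gamma_P\cap\Gamma_{Q'}$ and $C\in\Gamma_{P'}\cap\Gamma_Q$. For any such points,
$$v(Q')-v(P)\le2\varepsilon(s_B^-+t_B^+),\qquad v(P')-v(Q)\le2\varepsilon(s_C^++t_C^-).$$
Adding these inequalities and using (4), we get
$$4\varepsilon m<2\varepsilon\,(s_B^-+t_B^++s_C^++t_C^-). \tag{5}$$
Each of the four terms is at most $m$. To contradict (5), it is enough to choose $B$ and $C$ so that two of the terms vanish.

- **Case 1.** Let $s_B<0<t_B$. Then $B$ is on the left half of $\Gamma_P$ and on the upper half of $\Gamma_{Q'}$. By the separation in Lemma 3.4(i), the left half of $\Gamma_{P'}$ lies in $\{t>t_B\}$, and the upper half of $\Gamma_Q$ lies in $\{s<s_B\}$. Both therefore lie in the quarter $\{s\le0,\ t\ge0\}$ of the rectangle. The first crosses this quarter horizontally and the second vertically, so they meet there. Taking the meeting point as $C$ gives $s_C^+=t_C^-=0$.
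- **Case 2.** Let $t_C<0<s_C$. By the same argument, the right half of $\Gamma_P$ meets the lower half of $\Gamma_{Q'}$ in $\{s\ge0,\ t\le0\}$. Taking the meeting point as $B$ gives $s_B^-=t_B^+=0$.
- **Case 3.** Otherwise, one of $s_B^-,t_B^+$ and one of $s_C^+,t_C^-$ already vanish. ∎

**Theorem 3.1** (*Oscillation inequality*). *For a continuous function $u$ on $\mathcal B$, put*
$$\operatorname{osc}_iu=\max\{|u(x)-u(x')|:x,x'\in\mathcal B,\ x_i=x'_i\}.$$
*If $u$ is $\varepsilon$-axial in the interior of $\mathcal B$, then $\min_i\operatorname{osc}_iu\le\varepsilon\Lambda(\mathcal B)$.*

*Proof.* By passing to smaller concentric boxes and using continuity, we may assume that $u$ is $\varepsilon$-axial near $\mathcal B$. Let $z$ be the center of $\mathcal B$, and choose $i$ with $\Delta_i(z)$ maximal. By Lemma 3.5, $\Delta_j(z)\le\varepsilon\max_ka_k$ for all $j\ne i$.

Let $x\ne x'$ satisfy $x_i=x'_i$, and let $y$ be the point of $\operatorname{Box}(x,x')$ nearest to $z$. Lemmas 3.3 and 3.4(ii) give
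$$|u(x)-u(x')|\le\varepsilon\|x-x'\|_1+\max_{j\ne i}\Delta_j(y)\le\varepsilon\Big(\|x-x'\|_1+2\|y-z\|_1+\max_ka_k\Big).$$
For each $k$,
$$|x_k-x_k'|+2|y_k-z_k|=|x_k-z_k|+|x_k'-z_k|\le a_k .$$
Summing over $k$ completes the proof. ∎

## 4. Characterization and Stability of $gH$-differentiable Functions

### 4.1. Characterization

For a function $\phi$ of one variable, write
$$|\phi'|(t)=\lim_{h\to0}\frac{|\phi(t+h)-\phi(t)|}{|h|}$$
when this limit exists and is finite.

**Theorem 4.1** (*Rigidity*). *Let $\mathcal X$ be an open box, possibly $\mathbb R^n$. An IVF $\mathbf F=\langle c;r\rangle$ is $gH$-differentiable on $\mathcal X$ if and only if $c$ is Fréchet differentiable and, for some index $i$,*
$$r(x)=\phi(x_i)\quad\text{for all }x\in\mathcal X,$$
*where $|\phi'|$ exists everywhere.*

*Proof.* Let $\mathbf F$ be $gH$-differentiable. Then $c$ is differentiable, $r$ is continuous and $\delta_{\mathbf F}=0$. By Lemmas 2.1 and 3.1, $r$ is $0$-axial. By Theorem 3.1, it depends on one coordinate on each compact box in $\mathcal X$. In an increasing exhaustion of $\mathcal X$ by such boxes, some index $i$ occurs infinitely often. Hence $r(x)=\phi(x_i)$ on $\mathcal X$. Taking $d=he_i$ in (1) shows that $|\phi'|(x_i)$ exists.

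For the converse, take $p=\nabla c(x)$ and $q=|\phi'|(x_i)\,e_i$ in (1). ∎

**Remark 1.** The theorem has no pointwise version. The IVF $\langle0;\|x\|_1\rangle$ is $gH$-differentiable at the origin, where all its partial $gH$-derivatives equal $[-1,1]$. Also, $\phi$ need not be differentiable, as $\langle0;|x_1|\rangle$ shows.

**Remark 2.** In [4, 18], the increment is required to equal $\mathbf L(d)\oplus\|d\|\odot\mathbf E(d)$ with $\mathbf E(d)\to\mathbf 0$. This implies Definition 2.1. Hence the necessity part of Theorem 4.1 applies to that variant too.

**Corollary 4.1.** *Let $\mathcal X$ be open and convex. Then $\langle c;r\rangle$ is $gH$-differentiable on $\mathcal X$ if and only if $c$ is Fréchet differentiable and $r(x)=\sum_j\phi_j(x_j)$, where at every $x\in\mathcal X$ all the numbers $|\phi_j'|(x_j)$ exist and at most one of them is nonzero.*

*Proof.* Sufficiency follows from (1). For necessity, use Theorem 4.1 to write $r=\sum_j\phi_j^B(x_j)$ on each open box $B\subseteq\mathcal X$, with at most one nonzero summand.

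If two such boxes share a point with $x_j=t$, their $j$-th summands differ by a constant near $t$. The slice $\mathcal X\cap\{x_j=t\}$ is connected, so the same is true for any two boxes that meet it. The projection of $\mathcal X$ on the $j$-th axis is an interval. Therefore the functions $\phi_j^B$ can be joined, after adding constants, into one function $\phi_j$ on this interval. The difference $r-\sum_j\phi_j(x_j)$ is locally constant, hence constant, and can be absorbed into $\phi_1$. The assertion about $|\phi_j'|$ follows from Theorem 4.1 on each box. ∎

Several summands can occur. An example is $r(x)=\sum_{j=1}^2\big((x_j-\frac34)^+\big)^2$ on the open unit disc.

### 4.2. Sharp Stability

Let $\mathcal D$ be the class of IVFs that are continuous on $\mathcal B$ and $gH$-differentiable in its interior, and put
$$\operatorname{dist}(\mathbf F,\mathcal D)=\inf_{\mathbf G\in\mathcal D}\ \max_{x\in\mathcal B}\|\mathbf F(x)\ominus_{gH}\mathbf G(x)\|_{I(\mathbb R)} .$$

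**Theorem 4.2** (*Sharp stability*). *Let $\mathbf F=\langle c;r\rangle$ be continuous on $\mathcal B$, let $\varepsilon\ge0$, and put*
$$N=\{x\in\operatorname{int}\mathcal B:\ \sigma_r(x)>\varepsilon\ \text{ and }\ 2\delta_{\mathbf F}(x)>\varepsilon\}.$$
*Then*
$$\operatorname{dist}(\mathbf F,\mathcal D)=\tfrac12\min_i\operatorname{osc}_ir\ \le\ \tfrac{\varepsilon}{2}\Lambda(\mathcal B)+\tfrac12|r(N)| . \tag{6}$$
*In particular, $\operatorname{dist}(\mathbf F,\mathcal D)\le\frac\varepsilon2\Lambda(\mathcal B)$ if $\sigma_r\le\varepsilon$ everywhere. For every $\mathcal B$, this constant is the best possible, even among smooth strongly convex IVFs.*

*Proof.* We first prove the equality. By Theorem 4.1, the radius of any $\mathbf G\in\mathcal D$ has the form $\phi(x_i)$. Its distance from $\mathbf F$ is thus at least $\max_x|r(x)-\phi(x_i)|\ge\frac12\operatorname{osc}_ir$.

Conversely, let $\phi(t)$ be the mean of the maximum and the minimum of $r$ on $\mathcal B\cap\{x_i=t\}$. Then $\phi$ is continuous and nonnegative, and $|r(x)-\phi(x_i)|\le\frac12\operatorname{osc}_ir$. Approximating $c$ by polynomials and $\phi$ by positive polynomials gives the equality.

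For the inequality, let $G\supseteq r(N)$ be open with finite measure, and let $\Pi$ be a $(j,k)$-plane. All slopes of $r_G$ vanish on $N$, and by (2) they never exceed those of $r$. Hence $\min\{\ell_jr_G,\ell_kr_G\}\le\varepsilon$ on $N$ and wherever $\sigma_r\le\varepsilon$. By Lemma 2.1, the same holds at all but countably many of the remaining points of $\Pi\cap\operatorname{int}\mathcal B$. So $r_G$ is $\varepsilon$-axial by Lemma 3.1. Theorem 3.1 and (2) give
$$\min_i\operatorname{osc}_ir\le\varepsilon\Lambda(\mathcal B)+|G| .$$
Taking the infimum over $G$ proves (6).

It remains to prove sharpness. We may assume that $\mathcal B=\prod_j[0,a_j]$ and $a_1=\max_ja_j$. For $0<\eta<a_1/2$, choose smooth functions $\chi$ and $b\ge0$ such that
$$\chi=0\text{ on }[0,\eta],\quad0\le\chi'\le1,\quad\chi(a_1)\ge a_1-2\eta,$$
$$b(0)=\varepsilon\Lambda(\mathcal B),\quad b=0\text{ on }[\eta,a_1].$$
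Consider the nonnegative function
$$r(x)=b(x_1)+\varepsilon\Big(a_1+\chi(x_1)\Big(\frac{2x_2}{a_2}-1\Big)+x_2+\dots+x_n\Big).$$
For $x_1\le\eta$, only $|\partial_1r|$ can exceed $\varepsilon$. For $x_1\ge\eta$, only $|\partial_2r|$ can exceed $\varepsilon$. Thus $\sigma_r\le\varepsilon$. On the other hand,
$$\operatorname{osc}_ir\ge r(0)-r(\eta e_1)=\varepsilon\Lambda(\mathcal B)\quad\text{for }i\ne1,$$
$$\operatorname{osc}_1r\ge r(a_1,\dots,a_n)-r(a_1e_1)\ge\varepsilon\big(\Lambda(\mathcal B)-4\eta\big).$$
The IVF $\langle M\|x\|^2;r\rangle$ is strongly convex on $\mathcal B$ for large $M$. Letting $\eta\to0$ completes the proof. ∎

**Remark 3.** The coefficient of $|r(N)|$ is also the best possible. Equality holds in (6) for $\langle0;\max\{x_1,x_2\}\rangle$ on the unit cube with $\varepsilon=0$.

**Example 4.1.** The objective function of [6, Example 5.2] is
$$[2,6]\odot(x_1-2)^2\oplus[5,7]\odot(x_2-3)^2\oplus[5,12]\quad\text{on }[0,6]^2 .$$
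Each of the three terms is $gH$-differentiable. The radius of their sum is $r=2(x_1-2)^2+(x_2-3)^2+\frac72$, so $\operatorname{osc}_1r=9$ and $\operatorname{osc}_2r=32$. By (6), the sum is at distance exactly $9/2$ from $\mathcal D$.

## 5. Exceptional Sets

This section determines how much of the domain may be exempted from $gH$-differentiability. For $0\le\alpha\le1$, the class $C^{0,\alpha}$ consists of the $\alpha$-Hölder functions, where $\alpha=0$ means continuous. The Hausdorff measure is denoted by $\mathcal H^t$. The Hausdorff content $\mathcal H^t_\infty(S)$ is the infimum of $\sum_m(\operatorname{diam}S_m)^t$ over all countable covers of $S$; it has the same null sets as $\mathcal H^t$. For a bounded function $h$ on $\mathbb R^n$, put
$$\|h\|_{(\alpha)}=\sup|h|+\sup_{x\ne y}\frac{|h(x)-h(y)|}{\|x-y\|^\alpha}.$$

Call a point *regular* for $u$ if $u$ is Fréchet differentiable there and has at most one nonzero partial derivative. If $c$ is smooth, then by (1), $\langle c;r\rangle$ is $gH$-differentiable at each regular point of $r$.

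We start from a standard pyramid construction (compare [3]). Let $u$ be $M$-Lipschitz on $\mathbb R^n$ for $\|\cdot\|_\infty$, with $M>0$. For $\tau>0$, put
$$f_\tau(x)=\min_{y\in\tau\mathbb Z^n}\big\{u(y)+2M\|x-y\|_\infty\big\}. \tag{7}$$
The term indexed by $y$ lies between $u(x)+M\|x-y\|_\infty$ and $u(x)+3M\|x-y\|_\infty$. Hence $u\le f_\tau\le u+\frac32M\tau$, and only finitely many terms matter on a bounded set. The function $f_\tau$ is $2M$-Lipschitz. On a bounded set, off finitely many hyperplanes, it is locally an affine function of one coordinate.

In the next two lemmas, $0\le\alpha<1$, $s>\alpha$ and $\eta>0$.

**Lemma 5.1.** *Let $u$ be Lipschitz on $\mathbb R^n$, let $K$ be compact, let $\Sigma\subseteq K$ lie in finitely many hyperplanes, and let $V\subset\mathbb R$ be finite. There are a Lipschitz function $g$ and an open set $W$, with $\|g-u\|_{(\alpha)}<\eta$ and $\mathcal H_\infty^{n-2+s}(W)<\eta$, such that*

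(a) *every point of $K\setminus W$ is regular for $g$;*

(b) *$g$ is constant near each point of $\Sigma\setminus W$;*

(c) *$g=u$ on $u^{-1}(V)$.*

*Proof.* See Appendix D. ∎

**Lemma 5.2.** *Let $U$ be bounded and open, and let $u$ be locally Lipschitz on $U$. There are a continuous function $h$ on $\mathbb R^n$, locally Lipschitz on $U$, and an open set $U'\subseteq U$ such that*
$$\|h\|_{(\alpha)}\le\eta,\qquad|h|\le\eta\operatorname{dist}(\cdot,\mathbb R^n\setminus U)^2,\qquad\mathcal H_\infty^{n-2+s}(U')\le\eta, \tag{8}$$
*and every point of $U\setminus U'$ is regular for $u+h$.*

*Proof.* See Appendix E. ∎

The iteration in the next proof is of convex integration type. For related constructions of differentiable functions with constrained gradients, see [5].

**Theorem 5.1** (*Critical dimension*). *Let $0\le\alpha\le1$.*

(i) *Let $\mathbf F$ be of class $C^{0,\alpha}$ on $\mathcal B$ and $gH$-differentiable at every point of $\operatorname{int}\mathcal B\setminus S$. If $\mathcal H^{n-2+\alpha}(S)=0$, then the radius of $\mathbf F$ depends on one coordinate. For $\alpha=0$, it suffices that $S$ has $\sigma$-finite $\mathcal H^{n-2}$ measure.*

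(ii) *Every continuous IVF on $\mathcal B$ is a uniform limit of IVFs of class $C^{0,\alpha}$, each of which is $gH$-differentiable in $\operatorname{int}\mathcal B$ outside a set of Hausdorff dimension at most $n-2+\alpha$.*

*Proof.* (i) Fix $j\ne k$, and index the $(j,k)$-planes $\Pi_y$ by $y\in\mathbb R^{n-2}$. Eilenberg's inequality [12, Theorem 7.7] states that
$$\int^*\mathcal H^{\alpha}(S\cap\Pi_y)\,dy\le C\,\mathcal H^{n-2+\alpha}(S).$$
For $n=2$, there is only one plane and no inequality is needed.

If $\alpha>0$, then $\mathcal H^\alpha(S\cap\Pi_y)=0$ for almost every $y$, and an $\alpha$-Hölder function maps such a set onto a Lebesgue null set. If $\alpha=0$, we apply the inequality to pieces of $S$ of finite measure and find that $S\cap\Pi_y$ is countable for almost every $y$. In both cases, Lemma 2.1 shows that almost every plane is good for $r$ with $\varepsilon=0$. Lemma 3.1 and Theorem 3.1 give the claim.

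(ii) We may assume that the given IVF is $\langle c;u_0\rangle$, where $c$ and $u_0$ are smooth and Lipschitz on $\mathbb R^n$, and $u_0>0$ on $\mathcal B$. For $\alpha=1$, use (7) with $u=u_0$.

Let $\alpha<1$ and $0<\eta<\min\{1,\min_{\mathcal B}u_0\}$. Choose a bounded open set $U_0\supset\mathcal B$. For $k\ge1$, apply Lemma 5.2 to $u_{k-1}$ and $U_{k-1}$, with $s=\alpha+1/k$ and with $2^{-k}\eta$ in place of $\eta$. It gives a function $h_k$ and a set $U_k\subseteq U_{k-1}$. Put $u_k=u_{k-1}+h_k$.

The limit $r=u_0+\sum_kh_k$ is of class $C^{0,\alpha}$, is positive on $\mathcal B$, and is within $\eta$ of $u_0$. Let $S=\bigcap_kU_k$. By (8), $S$ has a cover with $\sum_m(\operatorname{diam}S_m)^{n-2+\alpha+1/k}<2^{-k}$ for every $k$. All these diameters are less than $1$, so $\mathcal H_\infty^{n-2+s}(S)=0$ for every $s>\alpha$. Hence $S$ has dimension at most $n-2+\alpha$.

If $x\in U_0\setminus S$, then $x\in U_{k-1}\setminus U_k$ for some $k$, and $x$ is regular for $u_k$. Since $x\notin U_l$ for $l\ge k$, (8) gives
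$$|r(y)-u_k(y)|\le\eta\|y-x\|^2\quad\text{for all }y .$$
Thus $x$ is regular for $r$, and $\langle c;r\rangle$ is the required IVF. ∎

**Remark 4.** Convex IVFs on $\mathbb R^n$ are locally Lipschitz. Hence, unless its width depends on one coordinate, a convex IVF fails to be $gH$-differentiable on a set of positive $\mathcal H^{n-1}$ measure.

## 6. Application

### 6.1. Interval Optimization Problems

A point $\bar x$ is *efficient* for $\mathbf F$ if no $x$ satisfies $\mathbf F(x)\prec\mathbf F(\bar x)$. A $gH$-differentiable IOP on a box splits into real minimization problems and an IOP in one variable.

**Corollary 6.1.** *Let $\mathbf F$ be $gH$-differentiable on an open box, and write $\mathbf F=\langle c;\phi(x_i)\rangle$. Suppose that $c$ attains a minimum $m(t)$ on each slice $\{x_i=t\}$, and put $\mathbf G=\langle m;\phi\rangle$. Then $\bar x$ is efficient for $\mathbf F$ if and only if $c(\bar x)=m(\bar x_i)$ and $\bar x_i$ is efficient for $\mathbf G$.*

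*Proof.* Every value of $\mathbf G$ is a value of $\mathbf F$. Moreover, $\mathbf G(x_i)\preceq\mathbf F(x)$, with equality exactly when $c(x)=m(x_i)$. Both implications follow. ∎

### 6.2. Least Squares Problems

Let $\mathbf X_{kj}=\langle\xi_{kj};\rho_{kj}\rangle$, $j=1,\dots,n$, be the inputs and $\mathbf Y_k$ the output of the $k$-th of finitely many observations. For a model that is linear in $\beta\in\mathbb R^n$, the error function of [6] is
$$\boldsymbol{\mathcal E}(\beta)=\bigoplus_k\mathbf R_k(\beta)\odot\mathbf R_k(\beta),\qquad\mathbf R_k(\beta)=\Big(\bigoplus_j\beta_j\odot\mathbf X_{kj}\Big)\ominus_{gH}\mathbf Y_k .$$

**Corollary 6.2.** *If $\boldsymbol{\mathcal E}$ is $gH$-differentiable on $\mathbb R^n$ outside an $\mathcal H^{n-1}$-null set, then there is an index $i$ such that*
$$\rho_{kj}=0\quad\text{and}\quad\rho_{ki}\,\xi_{kj}=0\qquad\text{for all }k\text{ and all }j\ne i .$$

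*Proof.* Direct multiplication shows that $\langle m;\rho\rangle\odot\langle m;\rho\rangle$ has radius
$$\omega(m,\rho)=\rho\big(|m|+\max\{|m|,\rho\}\big).$$
Hence the radius $r$ of $\boldsymbol{\mathcal E}$ is locally Lipschitz, as is its center. Theorem 5.1(i), applied to an exhaustion by boxes, shows that $r$ depends on a single coordinate $\beta_i$. The same is then true of
$$r_\infty(\beta)=\lim_{\lambda\to\infty}\frac{r(\lambda\beta)}{\lambda^2}=\sum_k\omega\Big(\sum_j\xi_{kj}\beta_j,\ \sum_j\rho_{kj}|\beta_j|\Big).$$
Let $j\ne i$. Then $\sum_k\rho_{kj}^2\le r_\infty(e_j)=r_\infty(0)=0$. Further,
$$\rho_{ki}|\xi_{ki}+t\xi_{kj}|\le r_\infty(e_i+te_j)=r_\infty(e_i)\quad\text{for all }t\in\mathbb R,$$
which forces $\rho_{ki}\xi_{kj}=0$. ∎

Thus, in any observation with an uncertain input, all the other inputs must be exactly zero. The polynomial fitting problem of [6, Section 6.1] does not meet this condition, so its error function is not $gH$-differentiable on $\mathbb R^3$.

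## 7. Conclusion and Future Directions

The $gH$-differentiable IVFs of [6] have been characterized on boxes and on convex domains. The characterization has been shown to be stable with an optimal constant, and the critical dimension of exceptional sets has been found for every Hölder exponent. Consequently, a theorem that assumes this kind of differentiability on a box covers only objectives whose uncertainty varies with one coordinate. The algorithms may work more widely, but a proof of that needs a weaker hypothesis.

The following questions are left open.

- The constant in (6) is sharp under the hypothesis $\sigma_r\le\varepsilon$. We have not determined the best constant under the hypothesis $2\delta_{\mathbf F}\le\varepsilon$ alone.
- For $0<\alpha<1$, we do not know whether the exceptional sets in Theorem 5.1(ii) can have finite $\mathcal H^{n-2+\alpha}$ measure.
- It would be of interest to find a stable form of Corollary 4.1 on convex domains, and to see whether Theorem 3.1 has a version for separately continuous functions, the setting of [1, 10].

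## Appendix A. Proof of Lemma 2.1

The restriction of $r$ to $\Pi\cap\mathcal X$ has at most countably many strict local extrema, since each is the unique maximizer or minimizer on some member of a countable base. Let $x$ be any other point of $\Pi\cap\mathcal X$. Punctured discs are connected and $r$ is continuous, so $r-r(x)$ vanishes somewhere in every small punctured disc of $\Pi$ around $x$. Thus there are nonzero vectors $d^m\to0$ in the span of $e_j,e_k$ with $r(x+d^m)=r(x)$.

Let $\mathbf L$ be a linear IVF and $\lambda=\limsup_{d\to0}R_{\mathbf L}(d)/\|d\|_1$. Taking $d=d^m$ in (1) gives $\min\{q_j,q_k\}\le\lambda$. Taking $d$ along the two axes gives $\ell_jr(x)\le q_j+\lambda$ and $\ell_kr(x)\le q_k+\lambda$. Hence $\min\{\ell_jr(x),\ell_kr(x)\}\le2\lambda$. Now take the infimum over $\mathbf L$. ∎

## Appendix B. Proof of Lemma 3.1

Fix $x,h,j,k,\kappa,\kappa'$ as in Definition 3.1, and first suppose that $x$ lies on a good $(j,k)$-plane $\Pi$. Given $\eta>0$, cover the corresponding null set by an open set $G$ with $|G|<\eta$. Then $v=u_G$ satisfies $\min\{\ell_jv,\ell_kv\}\le\varepsilon$ at every point of $\Pi\cap\mathcal X$.

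Consider the triangle
$$T=\{x+\kappa se_j+\kappa'te_k:\ s,t\ge0,\ s+t\le h\}$$
and its nonempty compact subset
$$K=\{y\in T:|v(y)-v(x)|\le(\varepsilon+\eta)\|y-x\|_1\}.$$
Let $y$ maximize $\|y-x\|_1$ on $K$. One of the directions $\kappa e_j,\kappa'e_k$ has slope at most $\varepsilon$ at $y$. If $\|y-x\|_1<h$, a short step in that direction stays in $K$ and increases the distance from $x$, a contradiction. So $\|y-x\|_1=h$, and (2) gives
$$|u(y)-u(x)|\le(\varepsilon+\eta)h+\eta .$$
Letting $\eta\to0$ and using compactness gives the required point.

For a general $x$, take points $x^m\to x$ on good planes. Their closed $\ell^1$-balls of radius $h$ lie in $\mathcal X$ for large $m$. Pass to a subsequence along which the corresponding numbers $s$ converge. ∎

## Appendix C. Proof of Lemma 3.2

Let $h>0$ be smaller than the $\ell^1$-distance from $\operatorname{Box}(x,y)$ to $\mathbb R^n\setminus\mathcal X$, and put $x^0=x$. As long as two coordinates of $x^m$ differ from those of $y$ by at least $h$, obtain $x^{m+1}$ from Definition 3.1, using these two coordinates and the signs that point toward $y$. Each step reduces $\|x^m-y\|_1$ by $h$, so the process stops.

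The resulting polygon is monotone and lies in $\operatorname{Box}(x,y)$. Its vertices satisfy
$$|u(x^m)-u(x)|\le\varepsilon mh=\varepsilon\|x^m-x\|_1 .$$
At most one coordinate of its last vertex differs from that of $y$ by $h$ or more.

Parametrize the polygon by $\ell^1$-arc length on $[0,\|x-y\|_1]$, keeping it constant after its end. By the Arzelà–Ascoli theorem, these paths converge uniformly along a sequence $h\to0$. The limit satisfies (i) and (ii), and it satisfies (iii) by the continuity of $u$. ∎

## Appendix D. Proof of Lemma 5.1

If $|h|\le A$ and $h$ is $L$-Lipschitz, then
$$\|h\|_{(\alpha)}\le A+(2A)^{1-\alpha}L^\alpha . \tag{9}$$

Let $f=f_\tau$ be given by (7). Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and put
$$\theta(t)=t-\sum_{v\in V}(t-v)\,\chi\Big(\frac{t-v}{2M\tau}\Big).$$
For small $\tau$, the summands have disjoint supports. Then $\theta=v$ on $[v-2M\tau,v+2M\tau]$ for each $v\in V$, $|\theta(t)-t|\le4M\tau$, and $\theta'$ is bounded independently of $\tau$. By (9), we can fix $\tau$ so that $\|\theta\circ f-u\|_{(\alpha)}<\eta/2$. The constants $C$ below may depend on this choice.

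Choose $\nu$ with $\alpha<\nu<\min\{s,1\}$. For small $w>0$, let $\lambda=w^\nu$, so that $\lambda>w$. Take a smooth nondecreasing function $\psi$ such that
$$\psi(0)=0,\quad\psi=\lambda\text{ on }[w,\lambda],\quad\psi(t+\lambda)=\psi(t)+\lambda,\quad\psi'\le2\lambda/w .$$
For $b\in[0,\lambda)$, put $\psi_b(t)=b+\psi(t-b)$. Then $|\psi_b(t)-t|\le\lambda$, and $\psi_b$ is locally constant outside $J_b=b+[0,w]+\lambda\mathbb Z$. Define
$$g=\theta\circ\psi_b\circ f .$$
The function $g-\theta\circ f$ is bounded by $C\lambda$ and is $C\lambda/w$-Lipschitz. By (9), its norm is at most $Cw^{\nu-\alpha}$, which is less than $\eta/2$ for small $w$. If also $\lambda\le M\tau/2$, then $|\psi_b\circ f-u|\le2M\tau$, which gives (c).

Let $\Sigma'$ be the union of $\Sigma$ and the set of points of $K$ near which $f$ is not an affine function of one coordinate. It is a bounded subset of finitely many hyperplanes. Cover it by at most $Cw^{1-n}$ open balls of radius $w$, and call a ball *bad* if its image under $f$ meets $J_b$.

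Each image is an interval of length at most $4Mw$. Hence a given ball is bad for a proportion at most $(4M+1)w/\lambda$ of the shifts $b$. We can therefore fix $b$ so that at most $Cw^{2-n}/\lambda$ balls are bad. Their union $W$ satisfies
$$\mathcal H_\infty^{n-2+s}(W)\le Cw^{s-\nu}<\eta$$
for small $w$.

The function $g$ is constant on each of the other balls. This proves (b), and it proves (a) on $\Sigma'\setminus W$. Near a point of $K\setminus\Sigma'$, $g$ is a smooth function of one coordinate, which completes (a). ∎

## Appendix E. Proof of Lemma 5.2

We use corrections of the following form. Let $v$ be locally Lipschitz on $U$ and $\zeta\in C_c^\infty(U)$. Apply Lemma 5.1 to a Lipschitz function on $\mathbb R^n$ that agrees with $v$ near the support of $\zeta$, and add $\zeta(g-v)$ to $v$.

The norm $\|\cdot\|_{(\alpha)}$ is submultiplicative, and the support of $\zeta$ has positive distance from $\mathbb R^n\setminus U$. So this correction and its set $W$ can be made to satisfy the three bounds in (8) with any prescribed positive number in place of $\eta$. We prescribe $2^{-m-1}\eta$ for the $m$-th correction in each of the two steps below.

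Exhaust $U$ by finite unions of closed cubes $K_m$, $m\ge1$, with $K_m\subset\operatorname{int}K_{m+1}$, and put $K_0=\emptyset$. Then $U$ is the disjoint union of the compact sets $\Sigma_m=\partial K_m$ and the open sets $A_m=\operatorname{int}K_m\setminus K_{m-1}$.

*Step 1.* Choose cutoffs $\zeta_m$ that equal $1$ near $\Sigma_m$ and whose supports are disjoint and locally finite in $U$. Correct $u$ with each $\zeta_m$, taking $K=\Sigma=\Sigma_m$ and $V=\emptyset$. Let $u_1$ be the result, and let $W$ be the union of the associated open sets. Then $u_1$ is locally Lipschitz on $U$. By (b), it is constant near each point of $\bigcup_m\Sigma_m\setminus W$.

*Step 2.* The compact set $(\Sigma_{m-1}\cup\Sigma_m)\setminus W$ has an open neighborhood $O_m$ on which $u_1$ is locally constant and takes a finite set $V_m$ of values. The set
$$C_m=(K_m\setminus\operatorname{int}K_{m-1})\setminus(W\cup O_m)$$
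is a compact subset of $A_m$. Choose $\xi_m\in C_c^\infty(A_m)$ equal to $1$ near $C_m$. Correct $u_1$ with each $\xi_m$, taking $K=C_m$, $\Sigma=\emptyset$ and $V=V_m$. By (c), the $m$-th correction vanishes on $O_m$. Let $u_2$ be the result, and let $W'$ be the union of the associated open sets.

Put $h=u_2-u$ on $U$, $h=0$ elsewhere, and $U'=U\cap(W\cup W')$. The sum of the corrections converges uniformly on $\mathbb R^n$ and is locally finite in $U$. So $h$ is continuous, is locally Lipschitz on $U$, and (8) holds.

Finally, let $x\in U\setminus U'$. If $x\in\Sigma_m$ or $x\in A_m\cap O_m$ for some $m$, then $u_2=u_1$ near $x$, and this function is constant near $x$. Otherwise $x\in C_m$ for some $m$, and $x$ is regular for $u_2$ by (a). ∎
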